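\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Pn}{\mathbb{P}_{n_0}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Root $n$ consistent extremile regression with many covariates\\ and its dimension limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear extremile regression has a $\sqrt n$-consistent estimator when the number $p$ of covariates is fixed and the quantile coefficients lie in the span of known functions. We drop the known functions and allow $p\le n^a$ with $a<1$. We assume linear conditional quantiles, sub-exponential covariates, and a conditional density that is bounded above and below on its support. If the density is H\"older of order $s\ge3/4$ and the level is not $1/2$, the minimax rate for a normalized contrast of the coefficients is $n^{-1/2}+(p/n)^{1+s}$, up to an arbitrarily small power of $n$ in the second term. The critical dimension for $\sqrt n$-consistency is then $n^{(2s+1)/(2s+2)}$, which is $n^{3/4}$ for Lipschitz densities. If no continuity of the density is assumed, we still obtain an asymptotically normal estimator for every $a<2/3$, and we show that uniform $\sqrt n$-consistency is impossible when $p=\lfloor n^a\rfloor$ with $a>5/7$. The lower bounds remain true with any polynomial number of unlabeled observations. The exact exponent for $s<3/4$ is left open.
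\end{abstract}

\section{Introduction}

Tail risk is often summarized by a high quantile of a loss, although a quantile ignores the size of the losses beyond it. Daouia, Gijbels and Stupfler (2019) introduced the extremile as a coherent alternative. If $q_u$ is the $u$-th quantile of $Y$, the extremile of order $\tau\in(0,1)$ is $\xi_\tau=\int_0^1q_uJ_\tau(u)\,du$. Here $J_\tau=H_\tau'$ and
\[
H_\tau(u)=\begin{cases}1-(1-u)^{r(1-\tau)},&0<\tau\le1/2,\\ u^{r(\tau)},&1/2\le\tau<1,\end{cases}
\qquad r(\tau)=\frac{\log(1/2)}{\log\tau}.
\]
For $\tau\ge1/2$ with $r(\tau)$ an integer, $\xi_\tau$ is the expected maximum of $r(\tau)$ independent copies of $Y$. Daouia, Gijbels and Stupfler (2022) studied the conditional version $\xi_\tau(x)$.

Jiang and Yu (2023) asked whether a linear model for $\xi_\tau(x)$ can be estimated at the rate $n^{-1/2}$, given that the extremile depends on the whole conditional distribution. They noted that linear conditional quantiles $q_u(x)=x^\top\gamma(u)$ imply
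\begin{equation}\label{beta}
\xi_\tau(x)=x^\top\beta_\tau,\qquad \beta_\tau=\int_0^1\gamma(u)J_\tau(u)\,du .
\end{equation}
They obtained $\sqrt n$-consistent supervised and semi-supervised estimators for fixed $p$, assuming that $\gamma$ is a linear combination of finitely many known functions; see also Jiang, Yu and Wang (2025). That assumption makes the conditional distribution parametric. We keep \eqref{beta}, leave the curve $\gamma$ unspecified, and ask how many covariates are compatible with the rate $n^{-1/2}$.

Related results give sufficient conditions. Contrasts of a regression quantile (Koenker and Bassett, 1978) are asymptotically normal when $p^3$ is small relative to $n$, up to logarithms (Welsh, 1989; He and Shao, 2000). He, Tan and Zhou (2023) reach $p^2=o(n)$ in expected shortfall regression. Chetverikov, Liu and Tsyvinski (2022) treat weighted averages of conditional quantiles, which include extremiles, by regressing a first-order corrected response on the covariates. The remainder of such a correction is quadratic in the error of the fitted distribution function, and so of order $p/n$ when regression quantiles are used. For finite-dimensional estimating equations with three derivatives, Lin et al.\ (2024) show that the jackknife works for $p$ up to about $n^{2/3}$. Koltchinskii (2022) treats smooth functionals by higher-order bias reduction. In \eqref{beta} the unknown is a curve in $\mathbb R^p$, the estimating equations are discontinuous, and the density may be discontinuous too. We know of no earlier lower bound that limits the dimension in this model.

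Throughout, the covariates are sub-exponential and the conditional density is bounded above and below on its support. Under these conditions we prove the following.

(i) If the density is H\"older of order $s>0$, contrasts of $\beta_\tau$ have a $\sqrt n$-consistent and asymptotically normal estimator for $p\le n^a$, whenever $a<(2s+1)/(2s+2)$.

(ii) With no continuity assumption, the same holds for every $a<2/3$. The main step shows that a fitted quantile curve which passes certain calibration tests differs from the true one, locally, by a shift of levels that is described by a single vector in $\mathbb R^p$.

(iii) For $\tau\neq1/2$ and $s\ge3/4$ the exponent in (i) cannot be improved. For $s<3/4$ no exponent above $5/7$ is attainable. Both statements allow polynomially many unlabeled observations.

Several ingredients are borrowed. The first-order term of our corrected response is that of Chetverikov et al.\ (2022). Estimating Taylor terms by products of independent copies follows Nemirovski (2000), Robins et al.\ (2008) and Koltchinskii and Li (2023). The tests in (ii) are a form of multicalibration (H\'ebert-Johnson et al., 2018). The lower bound uses the second moment method (Ingster and Suslina, 2003) and a collision argument in the spirit of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). Hiding fine structure behind a random direction is familiar from computational lower bounds (Bruna et al., 2021; Diakonikolas et al., 2025). Our bound applies to all estimators.

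Section 2 gives the estimator and its large sample properties. Section 3 gives the lower bound in the semi-supervised setting, and Section 4 concludes. The proofs are in the Appendix.

\section{Linear extremile regression with many covariates and its estimation method}

\subsection{The model}

Let $\mathcal L=\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$. The vector $X\in\mathbb R^p$ has first coordinate one, and $\Sigma=\E XX^\top$ is nonsingular. We assume
\begin{equation}\label{model}
Y=X^\top\gamma(U),
\end{equation}
where $U$ is uniform on $[0,1]$ and independent of $X$, and $Q_x(u)=x^\top\gamma(u)$ is increasing for each $x$ in the support of $X$. Write $F(y|x)$ for the conditional distribution function. The law of $X$ is unknown, and $\tau$ is fixed.

The target is $c^\top\beta_\tau$, normalized by $c^\top\Sigma^{-1}c=1$. This covers a standardized coefficient and the extremile at the mean covariate value. The conditional influence function of the extremile is
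\[
\psi(X,Y)=\int J_\tau(F(y|X))\{F(y|X)-\I(Y\le y)\}\,dy .
\]

\subsection{Supervised learning}

We start from a pilot estimator $\hat F$ and estimate $\Delta=F-\hat F$ with a bias that is much smaller than $\Delta$ itself. This bias enters the final estimator only through its square.

There are two versions. Version I uses a H\"older order $s>0$ for the density. Version II uses only a bound $K$ on the density and its reciprocal, and in it we set $s=0$. Let $p\le n^a$ with $a<1$, fix a small $\epsilon\in(0,(1-a)/8)$, and put
\[
\rho=\sqrt{p/n},\quad \nu=n^{-\epsilon},\quad t\asymp\rho/\nu^2,\quad \eta\asymp\nu t^2,\quad \rho_1=\nu^{3/2}t,\quad m=\lceil(s+4)/\epsilon\rceil,
\]
with $1/t$ and $1/\eta$ integers. We use a bounded number of disjoint folds of size $n_0=\lfloor n/\log n\rfloor$, and $\Pn$ denotes the average over the fold in use. If an operation below is undefined, the estimator is set to zero.

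\medskip\noindent{\bf Step 1: the pilot.}
On the first fold compute $\hat\Sigma=\Pn XX^\top$ and the regression quantiles $\check\gamma(u)$ for $u\in\mathcal U=\{\eta,2\eta,\dots,1-\eta\}$. In version I put $\hat\gamma=\check\gamma$.

For version II, let $\mathcal A$ be the class of sets $\{x:(x^\top a_1,\dots,x^\top a_M)\in S\}$. Here $a_i\in\mathbb R^p$, the set $S$ is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$, and $M$ is a large constant depending only on $m$. Choose vectors $\hat\gamma(u)$, $u\in\mathcal U$, such that on the first fold
\begin{align}
&\Pn[X^\top\{\hat\gamma(u)-\check\gamma(u)\}]^2\le\rho_1^2u(1-u),\label{ca}\\
&K^{-1}(v-u)\le X_i^\top\{\hat\gamma(v)-\hat\gamma(u)\}\le K(v-u),\label{cb}\\
&\Big|\sqrt{\Pn\{X\in A,\ X^\top\hat\gamma(u)<Y\le X^\top\hat\gamma(v)\}}-\sqrt{(v-u)\Pn(X\in A)}\Big|\le\rho_1,\label{cc}
\end{align}
for all $i$, all $A\in\mathcal A$ and all levels in $\mathcal U$, with $u<v$ in the last two lines.

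In both versions extend $\hat\gamma$ linearly between grid points and as a constant on $[0,\eta]$ and on $[1-\eta,1]$. Put
\[
\hat Q_x(u)=x^\top\hat\gamma(u),\qquad \hat F(y|x)=\int_0^1\I\{\hat Q_x(u)\le y\}\,du .
\]

\medskip\noindent{\bf Step 2: local models.}
Let $u_j=\sin^2(\pi jt/2)$. For $20\le j\le1/t-21$ put
\[
h_j=u_{j+1}-u_j,\quad I_j^*=[u_j-4h_j,u_j+4h_j],\quad \mathcal Y_j(x)=\{y:u_j\le\hat F(y|x)<u_{j+1}\}.
\]
For each later observation draw $y$ uniformly from $\mathcal Y_j(X)$. Put $T=(X,y)$ and $R=\I(Y\le y)-\hat F(y|X)$, so that $\E(R|T)=\Delta(T)$. We define a polynomial $\Pi_T$ on $\mathbb R^q$ as follows.

In version I, $q=\lceil s\rceil+1$. Let $b(u)\in\mathbb R^q$ consist of the orthonormal polynomials of degree less than $q$ for the uniform law on $I_j^*$. Let $\hat g$ be the projection of $\hat\gamma$ on their span, and let $u_T(z)\in I_j^*$ solve $x^\top\hat g(u)+z^\top b(u)=y$. Then $\Pi_T$ is the Taylor polynomial of degree $m$ at $z=0$ of $u_T(z)-\hat F(y|x)$.

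In version II, $q=1$. Fix a $C^\infty$ density $\phi$ supported in $[-1,1]$ and write $\phi_{u,w}(v)=w^{-1}\phi((v-u)/w)$. Let $G_j$ be the set of $x$ with $K^{-1}\le\hat Q_x'\le K$ on every grid interval that meets $I_j^*$. For $x\in G_j$, $\Pi_T$ is the Taylor polynomial of degree $m$ at zero of the inverse of
\[
\Lambda_x(\theta)=\int\phi_{u_j,h_j}(v)\{\hat Q_x(v)-\hat Q_x(v-\theta)\}\,dv,\qquad|\theta|\le h_j .
\]
For $x\notin G_j$ put $\Pi_T(z)=z$.

For $e=(e_1,\dots,e_q)\in\mathbb R^{pq}$ write $\pi(e)=\Pi_T(X^\top e_1,\dots,X^\top e_q)$ and $Z=\nabla\Pi_T(0)\otimes X$.

\medskip\noindent{\bf Step 3: bias reduction.}
In each monomial of $\pi(e)$, replace $e$ in the $i$-th factor by $e^{(i)}$. This gives a function $\pi^*(e^{(1)},\dots,e^{(m)})$ that is affine in each argument. Compute $\hat\Omega=\Pn ZZ^\top$ on a new fold. Starting from $\hat e^0=0$, define
\begin{equation}\label{newton}
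\hat\pi^l=\pi^*(\hat e^{l,1},\dots,\hat e^{l,m}),\qquad
\hat e^{l+1}=\hat e^{l,1}+\hat\Omega^{-1}\Pn\{Z(R-\hat\pi^l)\}.
\end{equation}
The $\hat e^{l,i}$ are copies of $\hat e^l$ computed from disjoint folds with the same pilot and the same $\hat\Omega$. The last average uses a further fold.

Let $B=t^{1+s}$ in version I and $B=t^{3/2}\log^2n$ in version II. For $y\in\mathcal Y_j(x)$ put $\tilde\Delta(x,y)=\hat\pi^m$ if $B<\nu h_j$. In all other cases put $\tilde\Delta=0$. The same folds serve all $j$. Construct $m$ copies $\tilde\Delta_1,\dots,\tilde\Delta_m$ from disjoint folds.

\medskip\noindent{\bf Step 4: least squares.}
Cut $J_\tau$ off smoothly near $0$ and $1$, and add a bounded combination of $\lceil s\rceil+1$ rescaled bumps at each end. This yields a smooth function $\tilde J$ that vanishes outside $[u_{30},1-u_{30}]$, equals $J_\tau$ on $[2u_{30},1-2u_{30}]$, and has the same moments of orders $0,\dots,\lceil s\rceil$ as $J_\tau$ on each of $[0,2u_{30}]$ and $[1-2u_{30},1]$. Its primitive $\tilde H$ satisfies
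\begin{equation}\label{Hder}
|\tilde H^{(k)}(u)|\le C_k\{u(1-u)\}^{1-k},\qquad k\ge1 .
\end{equation}
With $\hat F=\hat F(y|X)$, define the corrected response
\begin{equation}\label{pseudo}
\begin{split}
\tilde Y={}&\int_0^1\hat F^{-1}(u|X)\tilde J(u)\,du\\
&-\sum_{k=1}^m\int\frac{\tilde H^{(k)}(\hat F)}{k!}\Big[k\{\I(Y\le y)-\hat F\}\prod_{i<k}\tilde\Delta_i-(k-1)\prod_{i\le k}\tilde\Delta_i\Big]dy .
\end{split}
\end{equation}
Let $\hat\beta^0=\int\hat\gamma J_\tau$ and
\[
\hat\beta^l=\hat\beta^{l-1}+\hat\Sigma^{-1}\mathbb P^{(l)}\{X(\tilde Y-X^\top\hat\beta^{l-1})\},\qquad l=1,\dots,m .
\]
For $l<m$, $\mathbb P^{(l)}$ averages over a new fold. The last average $\mathbb P^{(m)}$ uses all the remaining $n(1-o(1))$ observations. The estimator is $\hat\beta_\tau=\hat\beta^m$.

\subsection{Large sample properties}

The following conditions use a fixed constant $K\ge2$. Conditions {\bf C2} and {\bf C3} are required for every $x$ in the support of $X$.

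\medskip
{\bf C1}: $\E\exp(|X^\top e|/K)\le2$ whenever $e^\top\Sigma e=1$.

{\bf C2}: $K^{-1}(v-u)\le Q_x(v)-Q_x(u)\le K(v-u)$ for $0\le u<v\le1$.

{\bf C3}: If $s>0$, then $Q_x$ has $\lceil s\rceil$ derivatives, and the last is H\"older of order $s+1-\lceil s\rceil$ with constant $K$. If $s=0$, nothing is required.

\begin{remark}
Condition {\bf C1} allows discrete and dependent covariates. The function $1/Q_x'(u)$ is the conditional density at its $u$-th quantile. Thus {\bf C2} bounds this density above and below, and {\bf C3} makes it H\"older of order $s$ on its support. Heteroscedasticity is allowed, and the shape of the distribution may change with $x$. Condition {\bf C2} excludes unbounded conditional supports.
\end{remark}

All probability statements below are uniform over the models that satisfy the stated conditions and over $c$ with $c^\top\Sigma^{-1}c=1$.

\begin{thm}\label{upper}
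Assume \eqref{model}, {\bf C1}, {\bf C2} and $p\le n^a$ with $a<1$. For version I assume also {\bf C3} with $s>0$, and put $\kappa=1+s$. For version II put $\kappa=3/2$. Given $\delta>0$, for all sufficiently small $\epsilon$,
\[
c^\top(\hat\beta_\tau-\beta_\tau)=\frac1n\sum_{i=1}^nc^\top\Sigma^{-1}X_i\,\psi(X_i,Y_i)+o_p(n^{-1/2})+O_p\{n^{\delta}(p/n)^{\kappa}\}.
\]
\end{thm}

Let $\hat\psi$ be $\psi$ with $(J_\tau,F)$ replaced by $(\tilde J,\hat F)$, and let $\hat\sigma^2=\mathbb P^{(m)}\{(c^\top\hat\Sigma^{-1}X)^2\hat\psi^2\}$.

\begin{thm}\label{normal}
Under the conditions of Theorem \ref{upper}, suppose that $a<(2s+1)/(2s+2)$ in version I, or $a<2/3$ in version II. For sufficiently small $\epsilon$, both $\hat\sigma$ and $1/\hat\sigma$ are $O_p(1)$, and
\[
\sqrt n\,c^\top(\hat\beta_\tau-\beta_\tau)/\hat\sigma\xrightarrow{L}N(0,1).
\]
\end{thm}

\section{Semi-supervised learning}

\subsection{Data representation}

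Now let the data be $\mathcal L\cup\mathcal M$, where $\mathcal M$ contains $N\ge0$ further independent copies of $X$. Let $\mathcal P_s$ be the set of laws that satisfy \eqref{model} and {\bf C1}--{\bf C3} and whose nonconstant covariates have mean zero. In this class the intercept $\beta_{\tau,1}$ is a normalized contrast.

\subsection{The lower bound}

\begin{thm}\label{lower}
Fix $\tau\neq1/2$, $s\ge0$, $a<1$, $\delta>0$ and $a'<\infty$. There is $c_0>0$ such that, for all large $n$, all $p\le n^a$ and all $N\le n^{a'}$,
\[
\inf_{\hat\theta}\sup_{P\in\mathcal P_s}P\Big[|\hat\theta-\beta_{\tau,1}|\ge c_0\big\{n^{-1/2}+n^{-\delta}(p/n)^{1+\max(s,3/4)}\big\}\Big]\ge\frac13 .
\]
The infimum is over all estimators based on $\mathcal L\cup\mathcal M$.
\end{thm}

The level $\tau=1/2$ is excluded because the extremile is then the mean.

\subsection{Comparison between supervised learning and semi-supervised learning}

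Let $a^*(s)$ be the supremum of the $a<1$ for which, with $p=\lfloor n^a\rfloor$, normalized contrasts can be estimated with error $O_p(n^{-1/2})$ uniformly under \eqref{model} and {\bf C1}--{\bf C3}. Comparing $(p/n)^\kappa$ with $n^{-1/2}$ in Theorems \ref{upper} and \ref{lower} gives the following.

\begin{cor}
Let $\tau\ne1/2$. With no unlabeled data, and also with any polynomial number of unlabeled observations,
\[
a^*(s)=\frac{2s+1}{2s+2}\quad\text{for }s\ge\frac34,
\qquad
\max\Big(\frac23,\frac{2s+1}{2s+2}\Big)\le a^*(s)\le\frac57\quad\text{for }0\le s<\frac34 .
\]
\end{cor}

For $s\ge3/4$, therefore, polynomially many unlabeled covariates change neither the minimax exponent nor the critical dimension. This concerns a correctly specified model, so it is compatible with the variance reduction that Jiang and Yu (2023) find under misspecification.

\section{Conclusion}

Under {\bf C1} and {\bf C2}, linear quantiles alone give $\sqrt n$-consistent extremile regression for $p\le n^a$ with any $a<2/3$. With a Lipschitz density and $\tau\ne1/2$, the critical dimension is $n^{3/4}$.

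We have not determined the exponent for $s<3/4$, and we do not treat unbounded responses or levels tending to one. The estimators serve to establish rates. They use a large constant number of folds, and we do not know how to solve \eqref{ca}--\eqref{cc} efficiently.

\appendix
\section{Proof of Theorems \ref{upper} and \ref{normal}}

Constants $C$ may depend on $K,s,\tau,\epsilon,a$, and $n$ is large. The procedure is equivariant under invertible linear maps of $X$, so we take $\Sigma=I$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for $L^r$ norms. Condition {\bf C1} gives $\|X^\top e\|_r\le C_r\|e\|$. Note that $n^{-1/2}\le t\le\nu$ and $\nu^m\le n^{-s-4}$.

Put $h(u)=t\sqrt{u(1-u)}+t^2$ and $V_j=u_j(1-u_j)$. The definition of $u_j$ gives $u(1-u)\asymp V_j$ for $|u-u_j|\le5h_j$. For such $u$,
\begin{equation}\label{win}
h(u)\asymp h_j\asymp t\sqrt{V_j},\qquad t^2\le h_j\le C\min(t,V_j),\qquad \sum_jh_j/V_j\le C\log n .
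\end{equation}

We use two standard facts.

(F1) Consider a class defined like $\mathcal A$, with $(x,y)$ in place of $x$ and any fixed $M$. Its sets are given by boundedly many polynomial inequalities of bounded degree in $O(p)$ parameters. By Warren (1968), it picks out at most $n^{Cp}$ subsets of $2n$ points. The relative Vapnik--Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) then give $\sup_A|\sqrt{\Pn A}-\sqrt{PA}|\le C\rho\log n$ with probability tending to one.

(F2) Suppose that $Z$ has dimension $O(p)$, $\|Z\|^2\le Cp\log^4n$ and $\|\E ZZ^\top\|\le C$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\Pn ZZ^\top-\E ZZ^\top\|\le C\rho\log^3n$ with probability at least $1-n^{-2}$. After truncation of the coordinates at $\log^2n$, this also gives $\|\hat\Sigma-I\|\le C\rho\log^3n$ with probability tending to one.

\begin{lem}\label{pilot}
With probability tending to one, the true curve $\gamma$ satisfies \eqref{ca}--\eqref{cc}, and in both versions $\|\hat\gamma(u)-\gamma(u)\|\le2\rho_1\sqrt{u(1-u)}$ for all $u\in\mathcal U$.
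\end{lem}

\begin{proof}
Let $V=u(1-u)$, $e=\check\gamma(u)-\gamma(u)$ and $S_u=\Pn[X\{\I(U\le u)-u\}]$. On $\mathcal U$ we have $V\ge\eta/2\asymp\rho^2\nu^{-3}$. Bernstein's inequality in each coordinate gives $\|S_u\|\le C\rho\sqrt V\log^2n$ for all $u\in\mathcal U$, with probability tending to one.

Consider the empirical check loss on the segment from $\gamma(u)$ to $\check\gamma(u)$. Its left derivative at the end is nonpositive. That is,
\[
e^\top S_u+\Pn\big[|X^\top e|\,\I\{Y\text{ is strictly between }X^\top\gamma(u)\text{ and }X^\top\check\gamma(u)\}\big]\le0 .
\]
Assume $e\ne0$, and let $A$ be the intersection of this event with $\{|X^\top e|\ge\|e\|/2\}$. Then $\Pn A\le2\|S_u\|$. The Paley--Zygmund inequality and {\bf C2} give $PA\ge\min(\|e\|,V)/C$. By (F1), $\min(\|e\|,V)\le C\rho\sqrt V\log^2n$. The right side is less than $V$, so $\|e\|=o(\rho_1\sqrt V)$.

Hence $\gamma$ satisfies \eqref{ca}. It satisfies \eqref{cb} by {\bf C2}, and \eqref{cc} by (F1) and the independence of $U$ and $X$. The bound in version II follows from \eqref{ca} and (F2).
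\end{proof}

From now on fix a first fold on which Lemma \ref{pilot}, (F1) and the bound on $\hat\Sigma$ hold. Let $\mathcal X_0$ be the set of $x$ such that $\|x\|\le\sqrt p\log^2n$, $|c^\top x|\le\log^2n$, and $|\hat Q_x(u)-Q_x(u)|\le\nu h(u)$ on $\mathcal U$. By {\bf C1}, $P(X\notin\mathcal X_0)\le n^{-2}$.

We replace the law of the remaining covariates by its conditional law given $\mathcal X_0$. This changes the probability of any event by at most $1/n$. The new second moment matrix $\Sigma_0$ satisfies $\|\Sigma_0-I\|\le C/n$, and the moment bounds persist. For every $x$ in the new support,
\begin{equation}\label{sup}
|\hat Q_x(u)-Q_x(u)|\le C\nu h(u)\quad(0\le u\le1),\qquad |\Delta(x,y)|\le C\nu h(F(y|x)).
\end{equation}
The first bound follows by interpolation. For the second, put $u=F(y|x)$. We have $|Q_x(v)-y|\ge|v-u|/K$ and $h(v)\le2h(u)+|v-u|$. So $\hat Q_x(v)-y$ has the sign of $v-u$ whenever $|v-u|>C\nu h(u)$.

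It follows that $\mathcal Y_j(x)$ is an interval of length $\asymp h_j$. For $x\in G_j$ it also follows that $\hat F(\cdot|x)$ agrees on $\mathcal Y_j(x)$ with the inverse of the restriction of $\hat Q_x$ to $I_j^*$.

\medskip
The next lemma is what replaces continuity of the density. Consider version II, and fix $j$ with $B<\nu h_j$. Write $h=h_j$, $G=G_j$ and $P_G=P(\,\cdot\cap G)$, and let $\E_G$ be the integral with respect to $P_G$. For $x\in G$ put
\[
D_u(x)=u-\hat Q_x^{-1}(Q_x(u))\quad(|u-u_j|\le3h),\qquad \Delta_v(x)=F(\hat Q_x(v)|x)-v\quad(v\in I_j^*).
\]
Both functions are $K^2$-Lipschitz in the level and are bounded by $C\nu h$. Also $\Delta_{u-D_u}=D_u$.

For $|u-u_j|\le2h$ and $0<w\le h$, let $\theta_{u,w}(x)$ be the zero in $[-h,h]$ of
\[
L_{u,w}(x,\theta)=\int\phi_{u,w}(v)\{Q_x(v)-\hat Q_x(v-\theta)\}\,dv .
\]
This function is linear in $x$. For $x\in G$, its first derivative in $\theta$ lies in $[1/K,K]$, and its $k$-th derivative is bounded by $C_kw^{1-k}$. Since $Q_x(v)=\hat Q_x(v-D_v)$, the zero lies between the extremes of $D_v$ over $|v-u|\le w$. Thus
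\begin{equation}\label{theta}
|\theta_{u,w}-D_u|\le K^2w,\qquad|\theta_{u,w}|\le C\nu h .
\end{equation}

\begin{lem}\label{rigid}
For $|u-u_j|\le2h$, we have $\E_G(D_u-\theta_{u_j,h})^2\le Ct^3\log^3n$.
\end{lem}

\begin{proof}
{\it Calibration in the population.} By \eqref{cb} and (F1), the slope condition on one grid interval fails with probability at most $\rho_1^2$. Hence $P(G^c)\le C\rho_1^2h/\eta\le h$.

By (F1), \eqref{cc} holds for the population law with $2\rho_1$ in place of $\rho_1$. For levels near $I_j^*$, restricting to $G$ changes each probability under a root by at most $Ch^2$. Rounding a level to the grid changes $\Delta_v$ on $G$ by at most $C\eta$. Therefore, for $A\in\mathcal A$, $w\ge\eta$ and $v,v'\in I_j^*$ with $|v-v'|\le Cw$,
\begin{equation}\label{cal}
|\E_G\{\I_A(\Delta_v-\Delta_{v'})\}|\le C\big\{t\sqrt{wP_G(A)}+t^2\big\}.
\end{equation}

{\it Two neighboring scales.} Let $t^{3/2}\le w\le h$. Take two kernels $\phi_1,\phi_2$ of the above form, with widths in $[w/2,w]$ and centers at most $2w$ apart. Let $u$ be the center of $\phi_1$, and let $L_i,\theta_i$ be the corresponding functions and zeros. We claim that
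\begin{equation}\label{weak}
P_G(|\theta_1-\theta_2|\ge\lambda)\le Ct^3/\lambda^2\qquad\text{for }\lambda\ge t^2 .
\end{equation}
By \eqref{theta} we may assume $\lambda\le C\min(w,\nu h)$. By symmetry it suffices to treat $\theta_1-\theta_2\ge\lambda$.

Cover the range of $\theta_1$ by at most $Ch/w$ intervals $[z,z+\nu w]$, and fix one of them. Let $\tilde L_1$ and $\tilde L_2$ be the Taylor polynomials of degree $m$ at $\theta=z$ of $L_1(x,\theta)$ and $L_2(x,\theta-\lambda)$. For $x\in G$ their errors on this interval are at most $Cw\nu^{m+1}\le n^{-2}$. Define
\[
A=\big\{x:\ |\tilde L_1(x,\theta)|\le n^{-2}\text{ and }\tilde L_2(x,\theta)\ge-n^{-2}\text{ for some }\theta\in[z,z+\nu w]\big\}.
\]
The $2m+2$ Taylor coefficients are linear forms in $x$. By quantifier elimination (the Tarski--Seidenberg theorem), the intersection of $A$ with any six half-spaces belongs to $\mathcal A$, once $M$ is large in terms of $m$.

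The set $A$ contains every $x\in G$ with $\theta_1\in[z,z+\nu w]$ and $\theta_1-\theta_2\ge\lambda$. Conversely, the slope bounds show that on $A\cap G$ we have $|\theta_1-z|\le w$ and $\theta_1-\theta_2\ge\lambda-4Kn^{-2}\ge\lambda/2$.

Let $\Phi_i$ be the distribution function of $\phi_i$. The equation $L_i(x,\theta_i)=0$ says that the two distribution functions $\Phi_i(F(y|x))$ and $\Phi_i(\hat Q_x^{-1}(y)+\theta_i)$ have the same mean. Substituting $y=\hat Q_x(v)$ gives
\[
\int_{I_j^*}\{\Phi_i(v+\Delta_v)-\Phi_i(v+\theta_i)\}\hat Q_x'(v)\,dv=0 .
\]
The map $v\mapsto v+\Delta_v$ has slope in $[K^{-2},K^2]$ and takes the value $u$ at $v=u-D_u$. Let $\mathcal V=I_j^*\cap[u-z-Cw,u-z+Cw]$ with $C$ large. This interval does not depend on $x$. For $x\in A\cap G$, both terms in braces equal $0$ at its left end and $1$ at its right end. Hence
\[
\int_{\mathcal V}W_i(v)(\Delta_v-\theta_i)\,dv=0,\qquad
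W_i(v)=\hat Q_x'(v)\int_0^1\phi_i(v+\omega\Delta_v+(1-\omega)\theta_i)\,d\omega .
\]
The argument of $\phi_i$ crosses its support with slope at most $K^2$. Thus $\bar W_i=\int_{\mathcal V}W_i\ge K^{-3}$. Combining the identities for $i=1,2$ gives, on $A\cap G$,
\begin{equation}\label{ident}
\frac{\lambda}{2K^6}\le\bar W_1\bar W_2(\theta_1-\theta_2)=\int_{\mathcal V}\int_{\mathcal V}W_1(v)W_2(v')(\Delta_v-\Delta_{v'})\,dv\,dv' .
\end{equation}

We now write the weights as mixtures of indicators. Fix $v\in\mathcal V$. For $x\in A\cap G$, the pair $(\Delta_v,\theta_i)$ lies in a fixed square contained in $[-h,h]^2$ with side at most $Cw$. As a function of this pair, the integral in $W_i(v)$ has derivatives of order $k$ bounded by $Cw^{-1-k}$, for $k=0,1,2$. Apply the fundamental theorem of calculus in each variable. It represents this function as a signed mixture of indicators $\I(\Delta_v\ge z_1,\theta_i\ge z_2)$ with total variation at most $C/w$. Also $\hat Q_x'(v)=\int_0^K\I\{x^\top\hat\gamma'(v)\ge z_3\}\,dz_3$. On $G$,
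\[
\{\Delta_v\ge z_1\}=\{x^\top\hat\gamma(v)\ge x^\top\gamma(v+z_1)\},\qquad\{\theta_i\ge z_2\}=\{L_i(x,z_2)\le0\},
\]
and these sets are half-spaces.

So on $A\cap G$, the product $W_1(v)W_2(v')$ is a signed mixture of indicators of intersections of at most six half-spaces, with total variation at most $C/w^2$. Integrate \eqref{ident} over $A\cap G$ and apply \eqref{cal}. The result is
\[
\lambda P_G(A)\le C\big\{t\sqrt{wP_G(A)}+t^2\big\}.
\]
Since $\lambda\le Cw$, this gives $P_G(A)\le Ct^2w/\lambda^2$. Summing over the $Ch/w$ intervals proves \eqref{weak}.

{\it All scales.} Integrating \eqref{weak} gives $\E_G(\theta_1-\theta_2)^2\le Ct^3\log n$. Apply this to consecutive terms of $\theta_{u_j,h},\theta_{u,h},\theta_{u,h/2},\dots$, and stop at the first width below $t^{3/2}$. There are $O(\log n)$ terms. By \eqref{theta} the last is within $Ct^{3/2}$ of $D_u$. Minkowski's inequality completes the proof.
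\end{proof}

In the next two lemmas $j$ is fixed, $h=h_j$, and norms of functions refer to the law $\mu_j$ of $T$.

\begin{lem}\label{local}
Let $B<\nu h$. In either version, $|\Pi_T(0)|\le C\nu h$, and the coefficients of $\Pi_T$ of degree $k\ge1$ are bounded by $Ch^{1-k}$. The eigenvalues of $\Omega=\E ZZ^\top$ lie in $[1/C,C]$. There is $d\in\mathbb R^{pq}$ with $\|d\|\le C\nu h$ and $\|\Delta-\pi(d)\|_2\le CB$.
\end{lem}

\begin{proof}
In version I, write the projection of $\gamma$ as $g=\hat g+\sum_id_ib_i$. By \eqref{sup}, $|x^\top d_i|\le C\nu h$. By {\bf C3}, on $I_j^*$ we have $|x^\top g-Q_x|\le Ch^{1+s}\le CB$ and $|x^\top g'-Q_x'|\le Ch^s$.

So for $\|z\|\le h/C$ the polynomial $x^\top\hat g+z^\top b$ has slope in $[1/(2K),2K]$, and $u_T(z)$ is defined. Rescale $u$, $y$ and $z$ by $h$. The implicit function theorem then bounds the derivatives of $u_T$ of order $k\ge1$ by $C_kh^{1-k}$. Moreover,
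\[
|u_T(x^\top d_1,\dots,x^\top d_q)-F(y|x)|\le CB,
\]
and the Taylor remainder at this point is at most $Ch\nu^{m+1}\le B$. With \eqref{sup}, this also gives the bound on $\Pi_T(0)$.

Finally, $\nabla\Pi_T(0)=-b(u)/x^\top\hat g'(u)$ at $u=u_T(0)$. Given $X$, this level has density $\asymp1/h$ on a subinterval of $I_j^*$ of length $\asymp h$. By equivalence of norms on polynomials, the conditional second moment matrix of $\nabla\Pi_T(0)$ has eigenvalues in $[1/C,C]$. The same follows for $\Omega$.

In version II, $\Pi_T(0)=0$. On $G$ we have $\Lambda_x'\in[1/K,K]$ and $|\Lambda_x^{(k)}|\le C_kh^{1-k}$. This gives the bounds on the coefficients and on $\Omega$. Take $d=\int\phi_{u_j,h}(\hat\gamma-\gamma)$, so that $|x^\top d|\le C\nu h$. On $G$,
\[
\theta_{u_j,h}=\Lambda_x^{-1}(x^\top d)=\pi(d)+O(h\nu^{m+1}),
\]
and $\Delta(x,y)=D_u(x)$ for $u=F(y|x)$. Given $X$, this level has density at most $C/h$ and lies within $2h$ of $u_j$. Lemma \ref{rigid} therefore bounds the contribution of $G$ to $\|\Delta-\pi(d)\|_2^2$ by $Ct^3\log^3n$. The contribution of $G^c$ is at most $Ch^3$.
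\end{proof}

By (F2), with probability tending to one, $\|I-\hat\Omega^{-1}\Omega\|\le\nu$ in all these windows. We fix a fold on which this holds. Let $\E_*$ and $\Var_*$ refer to the other folds of Step 3.

\begin{lem}\label{debias}
In every window, for all $r<\infty$ and $g\in L^2(\mu_j)$,
\begin{equation}\label{props}
\|\E_*\tilde\Delta-\Delta\|_2\le CB,\qquad\E_*\|\tilde\Delta\|_r^2\le C_r\nu^2h^2,\qquad\Var_*\int g\tilde\Delta\,d\mu_j\le\frac{CV_j}{n_0}\|g\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
If $\nu h\le B$, this follows from \eqref{sup}. Otherwise define $e^0=0$ and $e^{l+1}=e^l+\hat\Omega^{-1}\E[Z\{\Delta-\pi(e^l)\}]$. For $\|e\|\le C\nu h$, Lemma \ref{local} and H\"older's inequality give
\[
\|\pi(e)-\pi(d)-Z^\top(e-d)\|_2\le C\nu\|e-d\|.
\]
By induction, $\|e^l\|\le C\nu h$ and $\|e^{l+1}-d\|\le C\nu\|e^l-d\|+CB$. Hence $\|\pi(e^m)-\Delta\|_2\le CB$.

The function $\pi^*$ is affine in each argument, and the copies are independent. So $\E_*\hat e^l=e^l$ and $\E_*\hat\pi^l=\pi(e^l)$. This proves the first bound.

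We show by induction that the covariance matrix of $\hat e^l$ has norm at most $CV_j/n_0$. Suppose that this holds for $l$. Then $\E_*\|\hat e^l\|^2\le C\nu^2h^2+CpV_j/n_0\le C\nu^2h^2$. A monomial of degree $k\ge1$ in $\hat\pi^l$ has $L^r$ norm at most $C_rh^{1-k}\prod_{i\le k}\|\hat e^{l,i}\|$. Thus $\hat\pi^l$ satisfies the second bound in \eqref{props}.

The integral $\int g\hat\pi^l\,d\mu_j$ is affine in $\hat e^{l,i}$, with gradient of norm at most $C\|g\|_2\prod_{i'\ne i}(1+\|\hat e^{l,i'}\|/h)$. The Efron--Stein inequality gives the third bound for $\hat\pi^l$.

Now condition on the copies in \eqref{newton}. The conditional mean of $\hat e^{l+1}$ has covariance of norm at most $CV_j/n_0$, by the induction hypothesis and the third bound. Since $\E(R^2|T)\le CV_j$, the conditional covariance has norm at most $C(V_j+\|\hat\pi^l\|_4^2)/n_0$. Its mean is at most $CV_j/n_0$. This completes the induction.
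\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.}
Put $\tilde\beta=\int\gamma\tilde J$. The two end intervals have length $O(t^2)$, so the matched moments give $\|\tilde\beta-\beta_\tau\|\le Ct^{4+2s}\le CB^2$. Given the data of Steps 1--3, put $\beta^\dagger=\Sigma_0^{-1}\E(X\tilde Y)$.

{\bf To bound the bias.} By Fubini's theorem,
\[
\int_0^1\hat F^{-1}(u|x)\tilde J(u)\,du-x^\top\tilde\beta=\int\{\tilde H(F)-\tilde H(\hat F)\}\,dy .
\]
By \eqref{sup} the integrand vanishes outside $\bigcup_j\mathcal Y_j(x)$. Expand it about $\hat F$, using \eqref{Hder} and \eqref{win}. With $a(x)=c^\top\Sigma_0^{-1}x$, which is bounded by $2\log^2n$, we obtain
\begin{equation}\label{bias}
c^\top(\beta^\dagger-\tilde\beta)=\sum_j\sum_{k=2}^m\int g_{jk}\Big\{\Delta^k-k\Delta\prod_{i<k}\tilde\Delta_i+(k-1)\prod_{i\le k}\tilde\Delta_i\Big\}d\mu_j+O(\nu^m).
\end{equation}
Here $g_{jk}=a(x)|\mathcal Y_j(x)|\tilde H^{(k)}(\hat F)/k!$, so $|g_{jk}|\le Ch_jV_j^{1-k}\log^2n$.

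Let $\bar\Delta=\E_*\tilde\Delta$. The $\E_*$-mean of the braces is $\Delta^k-k\Delta\bar\Delta^{k-1}+(k-1)\bar\Delta^k$. Its absolute value is at most $C(|\Delta|+|\bar\Delta|)^{k-2}(\Delta-\bar\Delta)^2$. Since $\|\bar\Delta\|_r\le C_r\nu h_j$ for every $r$, the set $\{|\bar\Delta|>h_j\}$ contributes less than any power of $1/n$. By Lemma \ref{debias} and \eqref{win}, the mean of the double sum in \eqref{bias} is at most
\[
CB^2\log^2n\sum_jh_j/V_j\le CB^2\log^3n
\]
in absolute value.

Apply the Efron--Stein inequality over the copies $\tilde\Delta_i$, together with \eqref{props}. The $(j,k)$ term has standard deviation at most
\[
Ch_jV_j^{1-k}\log^2n\cdot h_j^{k-1}\sqrt{V_j/n_0}\le Ch_j\,t\,n_0^{-1/2}\log^2n .
\]
These bounds sum to $o(n^{-1/2})$. Therefore
\begin{equation}\label{dagger}
c^\top(\beta^\dagger-\beta_\tau)=O(B^2\log^3n)+o_p(n^{-1/2}).
\end{equation}

{\bf To obtain the linear term.} By \eqref{Hder} and \eqref{sup}, $|\tilde J(\hat F)-\tilde J(F)|\le C\nu$. Also $\int|\tilde J-J_\tau|\le Ct^2$. Hence $|\psi|\le C$ and $|\hat\psi-\psi|\le C\nu$.

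The first integral in \eqref{pseudo} is $X^\top\beta_\tau+O(\nu)$, and the term $k=1$ contributes $\hat\psi$. By \eqref{props}, a term with $k\ge2$ has $L^4$ norm with $\E_*$-mean at most $C\sum_jh_jV_j^{1-k}(\nu h_j)^{k-1}\le C\nu$. Thus
\begin{equation}\label{L4}
\|\tilde Y-X^\top\beta_\tau-\psi\|_4=O_p(\nu).
\end{equation}
Since $\E(\psi|X)=0$, this implies $\|\beta^\dagger-\beta_\tau\|=O_p(\nu)$.

Put $N_l=(\mathbb P^{(l)}-P)\{X(\tilde Y-X^\top\hat\beta^{l-1})\}$. Then
\[
\hat\beta^l-\beta^\dagger=(I-\hat\Sigma^{-1}\Sigma_0)(\hat\beta^{l-1}-\beta^\dagger)+\hat\Sigma^{-1}N_l,\qquad\|I-\hat\Sigma^{-1}\Sigma_0\|\le\nu .
\]
We have $\|\hat\beta^0-\beta_\tau\|\le C\nu$. If $\|\hat\beta^{l-1}-\beta_\tau\|=O_p(\nu)$, then $N_l$ is conditionally centered with covariance of norm $O_p(1/n_0)$. So $\|N_l\|=O_p(\sqrt{p/n_0})$, and $\|\hat\beta^l-\beta_\tau\|=O_p(\nu)$. Iterating the recursion and then using \eqref{L4} gives
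\[
c^\top(\hat\beta^m-\beta^\dagger)=c^\top\hat\Sigma^{-1}N_m+O_p(\nu n_0^{-1/2}+\nu^m)=\mathbb P^{(m)}(c^\top X\psi)+o_p(n^{-1/2}).
\]
We return to the original law of $X$. The summands $c^\top X_i\psi(X_i,Y_i)$ are centered with bounded variance, and $\mathbb P^{(m)}$ omits $o(n)$ of them. It may therefore be replaced by the full average. Finally, $B^2\log^3n\le n^\delta(p/n)^\kappa$ for small $\epsilon$. Together with \eqref{dagger}, this proves the theorem. \qed

\medskip\noindent{\bf Proof of Theorem \ref{normal}.}
The condition on $a$ is $(1-a)\kappa>1/2$. So the remainder in Theorem \ref{upper} is $o_p(n^{-1/2})$ for small $\delta$. Given $X$, the function $\psi$ increases in $U$ with derivative at least $J_\tau(U)/K$. Hence $\sigma^2=\E(c^\top X\psi)^2$ lies in $[1/C,C]$. The fourth moments are bounded, so Lyapunov's theorem applies. The bounds on $\hat\psi-\psi$ and $\hat\Sigma-I$, with Chebyshev's inequality, give $\hat\sigma^2-\sigma^2=o_p(1)$. \qed

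\section{Proof of Theorem \ref{lower}}

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. With standard normal covariates, consider the two models $Q_x(u)=u$ and $Q_x(u)=u+c_1n^{-1/2}\chi(u)$. Their $\chi^2$-divergence is $O(c_1^2/n)$, and their intercepts differ by a constant times $c_1n^{-1/2}$. For small $c_1$ this gives the term $n^{-1/2}$. It remains to treat the second term, and we may assume $p\ge\sqrt n$.

\medskip\noindent{\bf The construction.}
Let $\rho=\sqrt{p/n}$ and $\nu=n^{-\epsilon}$ with $\epsilon$ small. Put
\[
\bar s=\max(s,3/4),\qquad w=\nu\rho,\qquad\alpha=w^{\bar s}/\log^2n,\qquad\text{so that }\alpha^4\le\rho^3 .
\]
Divide $[1/3,2/3]$ into $L=\lceil1/\rho\rceil$ cells of length $\ell=1/(3L)$, with left ends $l_k$. Define
\[
\Psi_k(u)=w\,\chi\Big(\frac{u-l_k}{\ell}\Big)\sin\Big(\frac{u-l_k}{w}\Big),\qquad\Psi=\sum_k\Psi_k .
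\]
For $|g|\le\log n$, the map $u\mapsto u+\alpha g\Psi(u)$ is increasing and preserves each cell. Let $F_g$ and $f_g$ be the distribution function and density of $U+\alpha g\Psi(U)$. Since $|\Psi^{(i)}|\le C_iw^{1-i}$,
\begin{equation}\label{fg}
F_g(y)=y-\alpha g\Psi(y)+O(\alpha^2wg^2),\qquad f_g(y)=1-\alpha g\Psi'(y)+O(\alpha^2g^2).
\end{equation}
Write $[g]$ for $g$ clipped to $[-\log n,\log n]$. For $G\sim N(0,1)$, let $\bar F=\E F_{[G]}$, with density $\bar f$.

Let the nonconstant covariates be independent standard normal variables. Let $X'$ and $X''$ be two disjoint blocks of them, each of size $p_0=\lfloor(p-1)/2\rfloor$. Draw $b$ uniformly from the ball of radius $\rho$ in $\mathbb R^{p_0}$. Draw $e_1,\dots,e_L$ independently and uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$. Put
\[
S=\rho\,[b^\top X'/\rho],\qquad G_k=[e_k^\top X''],\qquad Y=\varepsilon+\chi(\varepsilon)S .
\]
Given $X$ and the parameters, $\varepsilon\in[0,1]$ has density one outside $[1/3,2/3]$. On cell $k$ its density is
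\[
\bar f\ \text{ in model 0},\qquad\tfrac12(f_{G_k}+f_{-G_k})\ \text{ in model 1},\qquad f_{G_k}\ \text{ in model 2}.
\]
Let $\mathbb M_0,\mathbb M_1,\mathbb M_2$ be the laws of the labeled sample, averaged over $b$ and $e=(e_k)$. The unlabeled sample is independent of the labeled sample and of the parameters.

\medskip\noindent{\bf To verify the conditions.}
For given $(b,e)$, condition the law of $X$ on the event that no clipping occurs. This changes the law of all the data by at most $(n+N)(L+1)P(|G|>\log n)\to0$ in total variation. The conditioned covariates are centered. They satisfy {\bf C1} for large $n$, because before conditioning the expectation in {\bf C1} is at most $\sqrt2\exp(1/4)<2$.

On the conditioned support, models 0 and 2 have the linear quantile functions
\[
\bar F^{-1}(u)+\chi(u)b^\top x'\qquad\text{and}\qquad u+\chi(u)b^\top x'+\alpha\sum_k\Psi_k(u)e_k^\top x'' .
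\]
Rescale both axes by $w$. The map $u+\alpha g\Psi(u)$ becomes the identity plus a function whose derivatives of each fixed order are $O(\alpha\log n)$. This property is preserved by inversion and by averaging, so it also holds for $\bar F^{-1}$. Since $\alpha w^{-s}\log n\to0$ and $\rho\log n\to0$, both models satisfy {\bf C2} and {\bf C3}. Model 1 is used only for comparison.

\medskip\noindent{\bf To separate the intercepts.}
The intercept is $\xi_\tau(\bar F)$ in model 0. In model 2 it is $\int uJ_\tau(u)\,du=\E\xi_\tau(F_{[G]})$. The difference is
\[
\int\{\E H_\tau(F_{[G]}(y))-H_\tau(\bar F(y))\}\,dy .
\]
For $\tau\ne1/2$, $H_\tau''$ has one sign and is bounded away from zero on $[1/3,2/3]$. By \eqref{fg} and $\int\Psi^2\asymp w^2$, the absolute difference is at least
\[
C^{-1}\int\Var F_{[G]}(y)\,dy\ge C^{-1}\alpha^2w^2\ge n^{-\delta}(p/n)^{1+\bar s}
\]
for small $\epsilon$. It now suffices to show that $\mathbb M_0$ and $\mathbb M_2$ have total variation distance $o(1)$.

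We use Mehler's formula. If $G,\tilde G$ are jointly standard normal with correlation $r$, and $\varphi$ has normalized Hermite coefficients $\varphi_i$, then $\E\varphi(G)\varphi(\tilde G)=\sum_i\varphi_i^2r^i$. For an independent copy $\tilde e$ of $e$, put $r_k=e_k^\top\tilde e_k$. These variables are independent. They satisfy $\E\exp(\lambda r_k)\le\exp\{\lambda^2/(2p_0)\}$ for all $\lambda$, and $\E\exp(\lambda r_k^2)\le\exp(2\lambda/p_0)$ for $0\le\lambda\le p_0/4$.

\medskip\noindent{\bf To compare models 0 and 1.}
Reveal $b$, so that the $\varepsilon_i$ are observed. The function $g\mapsto\frac12(f_{[g]}+f_{-[g]})(y)-\bar f(y)$ is even and has Gaussian mean zero. By \eqref{fg} its Gaussian $L^2$ norm is $O(\alpha^2)$. Mehler's formula gives
\[
1+\chi^2(\mathbb M_1,\mathbb M_0)\le\E\Big(1+C\ell\alpha^4\sum_kr_k^2\Big)^n\le\exp(Cn\alpha^4/p_0)\le\exp(C\rho)\to1 .
\]

\medskip\noindent{\bf To compare models 1 and 2.}
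Pass from model 1 to model 2 one observation at a time, keeping a common $(b,e)$. Consider one such step. Let $\mathcal D$ be the other $n-1$ observations, and let $(b,e)$ and $(b^\circ,e^\circ)$ be independent draws from the posterior given $\mathcal D$.

We first show that $\mathcal D$ does not locate $b$. Let $\mathbb Q$ be the law under which the responses are uniform and independent of the covariates. Let $\Lambda_b$ be the likelihood ratio of $\mathcal D$ given $b$ with respect to $\mathbb Q$, with $e$ integrated out.

The conditional density of one response is $p_S(y)+\vartheta_e(y-S)$. Here $p_S$ is the density of $U+\chi(U)S$, and $\vartheta_e$ is the density of $\varepsilon$ minus the uniform density. We have $\int\vartheta_e=0$, and $p_S=1$ on the support of $\vartheta_e(\cdot-S)$. Also $\int p_S^2=\int_0^1(1+S\chi')^{-1}\le1+CS^2$. By \eqref{fg} and Mehler's formula, the $L^2(\mathbb Q)$ inner product of the densities with parameters $(b,e)$ and $(b,\tilde e)$ is
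\[
\E\int p_S^2+\E\int\vartheta_e\vartheta_{\tilde e}\le1+C\rho^2+C\alpha^4+\lambda_1\ell\sum_kr_k .
\]
The constant $\lambda_1$ comes from the first Hermite coefficient. It is zero in model 1 and lies in $[0,C\alpha^2]$ in model 2. Multiplying over observations and averaging over $(e,\tilde e)$ gives
\[
\E_{\mathbb Q}\Lambda_b^2\le\exp\{Cp+CL(n\ell\alpha^2)^2/p_0\}\le\exp\{Cp(1+\alpha^4/\rho^3)\}\le\exp(Cp).
\]
This is the step that needs $\bar s\ge3/4$.

The law of $(b,\mathcal D,b^\circ)$ has density $\Lambda_b$ with respect to a law under which $\mathcal D\sim\mathbb Q$ and $b$ is independent of $(\mathcal D,b^\circ)$. A ball of radius $\sqrt\nu\rho$ has prior mass at most $\nu^{p_0/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{collision}
P(\|b-b^\circ\|\le\sqrt\nu\rho)\le\{\nu^{p_0/2}\exp(Cp)\}^{1/2}\le n^{-10}.
\end{equation}

The two conditional densities of the remaining response differ by $\zeta_e(y-S)$, where $\zeta_e=\frac12(f_{G_k}-f_{-G_k})$ on cell $k$ and $\zeta_e=0$ elsewhere. The function $\zeta_e$ depends on $X''$ but not on $X'$, and $|\zeta_e|\le1$. Its Fourier transform is
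\[
\hat\zeta_e(\omega)=\mathrm i\sum_k\int\exp(\mathrm i\omega u)\sin\{\omega\alpha G_k\Psi_k(u)\}\,du .
\]
Let $|\omega|\le1/(2w)$. The argument of the sine is at most $\alpha\log n$, which is bounded by a negative power of $n$. So the sine may be replaced by an odd polynomial of bounded degree, with error at most $n^{-11}$.

An odd power of $\Psi_k$ is a fixed smooth bump at scale $\ell$ times a combination of exponentials whose frequencies are odd multiples of $1/w$. After adding $\omega$, each frequency has absolute value at least $1/(2w)$. Each integration by parts therefore gains a factor $O(w/\ell)=O(\nu)$. It follows that $|\hat\zeta_e(\omega)|\le n^{-10}$ for $|\omega|\le1/(2w)$.

The total variation distance in this step is
\[
\tfrac12\E\int_0^1\big|\E\{\zeta_e(y-S)\mid\mathcal D,X\}\big|\,dy .
\]
Replacing $S$ by $b^\top X'$ changes it by at most $P(|G|>\log n)$. Apply Plancherel's identity and integrate over $X'$, which is independent of all the other variables. This gives
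\[
\E\int\big|\E\{\zeta_e(y-b^\top X')\mid\mathcal D,X\}\big|^2dy
=\frac1{2\pi}\E\int\hat\zeta_e(\omega)\overline{\hat\zeta_{e^\circ}(\omega)}\exp\Big(-\frac{\omega^2\|b-b^\circ\|^2}{2}\Big)d\omega .
\]
The frequencies $|\omega|\le1/(2w)$ contribute at most $n^{-20}/w$. By \eqref{collision} and $\|\zeta_e\|_2\le1$, the others contribute at most $n^{-10}+\exp\{-1/(8\nu)\}$. By the Cauchy--Schwarz inequality, each step has total variation distance $O(n^{-5})$. So $\mathbb M_1$ and $\mathbb M_2$ are at distance $O(n^{-4})$.

We have constructed two priors on $\mathcal P_s$. The intercept is constant under each of them, the two values differ by at least $n^{-\delta}(p/n)^{1+\bar s}$, and the two laws of $\mathcal L\cup\mathcal M$ are at total variation distance $o(1)$. Le Cam's two-point argument completes the proof. \qed

\end{document}
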